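\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Minimization of Gini impurity with a fixed number of classes:\\ a cube-root law under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Laber and Murtinho connected the problem of finding a partition with minimum weighted Gini impurity to $k$-means clustering, and used the connection to obtain hardness and approximation results. We study how much time a $(1+\eps)$-approximation of the total impurity requires when there are $d$ classes and the number of groups is part of the input. For every fixed $d\ge 3$ we prove, assuming Gap-ETH, that the dependence on $\eps$ must be $2^{\Omega(\eps^{-(d-2)/3})}$, and we give a deterministic algorithm with matching dependence $2^{O(\eps^{-(d-2)/3})}$. This exponent is the cube root of the one needed, under the same hypothesis, to approximate the associated $k$-means cost. When $\eps$ is a small constant and $d$ grows, we show that the optimal dependence on $d$ is $2^{d^{\Theta(1/\eps)}}$, assuming ETH.
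\end{abstract}

\pagebreak
\setcounter{page}{1}

\section{Introduction}

A decision tree that branches on a nominal attribute has to decide which values of the attribute share a branch. The usual rule is to prefer groupings whose branches are close to containing a single class. If the vector $\vvec=(v_1,\dots,v_d)$ counts the examples of each of the $d$ classes in a branch, the criterion of CART \cite{cart} charges the branch its \emph{weighted Gini impurity}
$$Gini(\vvec)=\|\vvec\|_1\left(1-\sum_{i=1}^d\frac{v_i^2}{\|\vvec\|_1^2}\right).$$

Laber and Murtinho \cite{LM} showed that minimizing the sum of these charges is a $k$-means problem, up to an additive term that does not depend on the grouping. Approximation algorithms for $k$-means therefore carry over. This route gets nothing from the additive term, although that term can only make approximation easier.

Here we determine how much easier. We prove conditional lower bounds on the running time of approximation schemes, in terms of the accuracy and the number of classes, and we give algorithms that match them. With three classes, for instance, the optimal dependence on the accuracy under Gap-ETH is $2^{\Theta(\eps^{-1/3})}$, whereas the $k$-means cost requires $2^{\Omega(1/\eps)}$.

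\section{Accuracy, number of classes and running time}

An instance of the Partition with Minimum Weighted Gini Problem (\emph{PMWGP}) consists of an integer $k$ and a collection $V$ of $n$ non-zero vectors in $\Z_{\ge0}^d$, one for each value of the attribute. We seek a partition ${\cal P}$ of $V$ into at most $k$ groups that minimizes
\begin{equation}\label{eq:goal1}
Gini({\cal P})=\sum_{U\in{\cal P}}Gini\bigg(\sum_{\vvec\in U}\vvec\bigg).
\end{equation}
We write $\OPT$ for the minimum. A second goal considered in \cite{LM} is the excess
\begin{equation}\label{eq:goal2}
Gini({\cal P})-I_0,\qquad\text{where } I_0=\sum_{\vvec\in V}Gini(\vvec).
\end{equation}
This is a weighted $k$-means cost in dimension $d-1$. An approximation for goal (\ref{eq:goal2}) is also one for goal (\ref{eq:goal1}). Unless we say otherwise, approximation refers to goal (\ref{eq:goal1}).

Cicalese and Laber \cite{CL} gave a linear time $3$-approximation. Laber and Murtinho \cite{LM} proved that the problem is NP-complete and that goal (\ref{eq:goal2}) is APX-hard, using instances with one class for each vertex of a graph. They also obtained a PTAS for fixed $k$. For arbitrary $k$ and fixed $d$, the best published bounds that we know of are those for low-dimensional $k$-means. In dimension $d-1$, Cohen-Addad, Karthik, Saulpic and Schwiegelshohn \cite{CKSS} give a near-linear time scheme whose dependence on the accuracy is $2^{\widetilde O(\eps^{-(d-2)})}$. They also prove a lower bound of $2^{\Omega(\eps^{-(d-2)})}$ under Gap-ETH for the version with prescribed candidate centers. The case $d=2$ is one-dimensional and is solved exactly by dynamic programming.

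We establish the following two results, in which $k$ is part of the input.
\begin{itemize}
\item[R1] For every fixed $d\ge3$, a $(1+\eps)$-approximation can be computed in time $2^{O(\eps^{-(d-2)/3})}\,n$. Under Gap-ETH the exponent is optimal up to a constant factor that depends on $d$ (Theorems \ref{thm:lowfixed} and \ref{thm:upfixed}).
\item[R2] For all $d$ and $\eps$, a $(1+\eps)$-approximation can be computed in time $2^{O(d^{\lceil 1/\eps\rceil})}\,n$. Under ETH, for every sufficiently small fixed $\eps$, the power of $d$ must be $\Omega(1/\eps)$ (Theorems \ref{thm:lowmany} and \ref{thm:upmany}).
\end{itemize}
Both results separate the two goals. For fixed $d$, goal (\ref{eq:goal2}) needs exponent $\Omega(\eps^{-(d-2)})$ under Gap-ETH. For $d=O(\log n)$, R2 gives a quasi-polynomial time scheme, while $k$-means is APX-hard in logarithmic dimension (see \cite{ACKS,CKSS}). Algorithms are deterministic throughout, and our upper bounds count arithmetic operations on rationals of polynomial length. We have not tried to make the constants practical.

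We use the following form of the connection with $k$-means. Let $\Delta\subset\R^d$ be the probability simplex, let $\|\cdot\|$ be the Euclidean norm, and let $g(x)=1-\|x\|^2$. Represent each $\vvec\in V$ by the point $x=\vvec/\|\vvec\|_1\in\Delta$ with weight $w_x=\|\vvec\|_1$, and call the resulting multiset $X$. A group of total weight $W$ and weighted centroid $c$ has impurity $Wg(c)$.

\begin{lemma}\label{lem:id}
If $U\subseteq X$ has weight $W$ and centroid $c$, then for every $y\in\R^d$,
$$Wg(c)+W\|c-y\|^2=\sum_{x\in U}w_xg(x)+\sum_{x\in U}w_x\|x-y\|^2 .$$
\end{lemma}
\begin{proof}
Both sides are equal to $W(1-2\langle c,y\rangle+\|y\|^2)$.
\end{proof}

This is the weighted form of \cite[Lemma 1]{LM}, where it is traced back to Chou \cite{chou}. (In the statement in \cite{LM}, the common $\ell_1$ norm should divide the $k$-means cost rather than multiply it.) For a set $C$ of centers put $Cost(C)=\sum_x w_x\dist(x,C)^2$. By the lemma, grouping the points by their nearest center gives impurity at most $I_0+Cost(C)$, and
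$$\OPT=I_0+\min_{|C|\le k}Cost(C).$$
The lemma also shows that splitting a group never increases the impurity, and that serving a group from $y$ instead of from its centroid $c$ adds exactly $W\|c-y\|^2$ to its cost.

\section{Lower bounds via connections with vertex cover}

Let $\vc(H)$ be the size of a minimum vertex cover of a graph $H$. A graph is \emph{subcubic} if its degrees are at most $3$. For $a>0$, a \emph{$(T,a)$-realization} of $H$ assigns to each edge a vector in $\Z^d_{\ge0}$ of $\ell_1$ norm $T$, so that the squared distance between the vectors of two edges is exactly $a$ if the edges share an endpoint, and at least $3a/2$ otherwise. The instances of Awasthi et al.\ \cite{ACKS} that are used in \cite{LM} are $(2,2)$-realizations. We will construct realizations with far fewer classes. The next lemma adapts the analysis of those instances.

\begin{lemma}\label{lem:real}
Let $V$ be a $(T,a)$-realization of a triangle-free subcubic graph $H$ with $n$ edges, and let $1\le k\le n$. If $\eps<ab/(50nT^2)$, then a $(1+\eps)$-approximation for $(V,k)$ distinguishes $\vc(H)\le k$ from $\vc(H)\ge k+b$.
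\end{lemma}
\begin{proof}
Consider a group $U$ of $t$ edges that contains $\nu$ pairs of disjoint edges. By Lemma \ref{lem:id}, its contribution to (\ref{eq:goal2}) is
$$\frac1{Tt}\sum_{\{\vvec,\vvec'\}\subseteq U}\|\vvec-\vvec'\|^2\ \ge\ \frac aT\left(\frac{t-1}2+\frac{\nu}{2t}\right),$$
with equality if $\nu=0$. If $\nu=0$ then $U$ is a star, since $H$ has no triangle. Otherwise $\nu\ge\max\{1,t(t-5)/2\}\ge t^2/25$, since an edge meets at most four others. In both cases $\nu/(2t)\ge(\vc(U)-1)/50$.

Let $\theta=I_0+a(n-k)/(2T)$. Some optimal partition has exactly $k$ non-empty groups, and summing over them gives
$$\OPT\ge\theta+\frac{a(\vc(H)-k)}{50T}.$$
If $\vc(H)\le k$, the edges can be split into exactly $k$ stars, so $\OPT\le\theta$. Since $\OPT\le nT$, the approximate solution then has impurity at most $\theta+\eps nT<\theta+ab/(50T)$. If $\vc(H)\ge k+b$, no partition is that good.
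\end{proof}

We will \emph{split} vertices: $v$ is replaced by a path $v_1v'v_2$, and the neighbors of $v$ are divided between $v_1$ and $v_2$. This increases $\vc$ by exactly one, because covers containing $v$ correspond to covers containing at least two vertices of the path, and the other covers to those containing only $v'$. Subdividing an edge twice is a special case.

Our source problem is \emph{GapVC}: given a triangle-free subcubic graph $G$ with $N$ vertices, none isolated, and an integer $k$, distinguish $\vc(G)\le k$ from $\vc(G)\ge k+\gamma N$. Here $\gamma>0$ is a sufficiently small constant. The reductions of Papadimitriou and Yannakakis \cite{PY}, followed by vertex splitting, reduce 3-SAT with a constant gap to GapVC with a linear increase in size. This has two standard consequences.
\begin{itemize}
\item Gap-ETH \cite{dinur16,MR} asserts that, for some $\eta>0$, time $2^{\eta N}$ does not suffice to distinguish satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\eta N$ clauses. Under Gap-ETH there is $\beta>0$ such that GapVC cannot be solved in time $O(2^{\beta N})$.
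\item ETH \cite{IPZ} asserts the same for exact 3-SAT. Under ETH, the quasi-linear PCP theorem \cite{dinur07} implies that GapVC cannot be solved in time $2^{O(\sqrt N)}$.
\end{itemize}

\begin{theorem}\label{thm:lowfixed}
Assume Gap-ETH. For every $d\ge3$ there is $\alpha>0$ such that no algorithm, given $\eps$ and an instance of PMWGP with $d$ classes, computes a $(1+\eps)$-approximation in time $2^{\alpha\eps^{-(d-2)/3}}$ times a polynomial in the input size. This holds even if all vectors have the same $\ell_1$ norm and are written in unary.
\end{theorem}
\begin{proof}
Let $D=d-1$, let $(G,k)$ be an instance of GapVC, and let $L=\lceil N^{1/(D-1)}\rceil$. Hidden constants depend on $d$.

\emph{Drawing $G$ in a grid.} Call a point of $\{0,\dots,L-1\}^D$ a \emph{site} if the sum of its coordinates is divisible by $L$. Every axis-parallel grid line contains exactly one site, so we can label the sites by their first $D-1$ coordinates. Place the vertices of $G$ on distinct sites, divide the edges into five matchings, and extend each matching to a permutation of the sites.

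Every permutation of the labels is a product of $2D-3$ permutations, each of which changes only one coordinate. This is the usual Bene\v{s} routing: by K\"onig's edge-coloring theorem, a permutation of a product $Y_1\times Y_2$ is a product of three that change only the first, only the second and only the first component, and one applies induction to the middle factor. We carry out each factor by moving from the old site along the coordinate being changed, and then along the last axis to the new site. Different sites use different lines in each of these two moves. Hence the edges of $G$ become walks that together visit each grid point $O(1)$ times.

Enlarge each grid point to a cube of constant side, and give different traversals of a grid edge different entry points on the corresponding facet. Each cube must now contain one of finitely many patterns of connections. If the constant is large enough, every pattern can be drawn along grid lines, without crossings if $D\ge3$ and with $O(1)$ crossings if $D=2$.

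If $D=2$, subdivide the edges an even number of times so that each is crossed at most once and crossing edges have distinct ends. Replace each crossing by the planar crossover gadget of Garey, Johnson and Stockmeyer \cite{GJS}, which has constant size and increases $\vc$ by a fixed constant. Then split vertices, respecting the embedding, until the graph is subcubic. Each cube still contains one of finitely many plane subcubic graphs, so another constant magnification gives a grid drawing.

In all cases we obtain a subcubic graph $G'$, with $\vc(G')-\vc(G)$ known, and a subdivision $\Gamma$ of $G'$ that is a subgraph of a $D$-dimensional grid of side $O(L)$.

\emph{From the grid to vectors.} Magnify $\Gamma$ by a factor of $4$. Each old edge becomes a \emph{segment} of four unit edges. Replace every vertex $y$ by a vertex $y^+$, which takes its edges towards the points $y+e_i$, and a vertex $y^-$, which takes its edges towards the points $y-e_i$. If both have edges, join them by a new edge, the \emph{link} at $y$. Otherwise discard the isolated one. The result $\Gamma^*$ is again a subdivision of $G'$.

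Give the edge between $y$ and $y+e_i$ the label $2y+e_i$, and give the link at $y$ the label $2y$. Map a label $z\in\Z^D$ to $\iota(z)=(z,-\sum_iz_i)\in\Z^d$. For $z\neq0$, the number $\|\iota(z)\|^2$ equals $2$ if $z$ has the form $\pm e_i$ or $e_i-e_j$, and is at least $4$ otherwise. By parity, the only pairs of labels whose images are at squared distance $2$ are therefore
\begin{itemize}
\item $2y+e_i$ and $2y'+e_j$, where $i\ne j$ and either $y'=y$ or $y'+e_j=y+e_i$;
\item $2y+e_i$ and $2y'$, where $y'=y$ or $y'=y+e_i$.
\end{itemize}
These are exactly the pairs of edges of $\Gamma^*$ that share an endpoint.

\emph{Correcting parities.} Suppose that an edge of $G'$ is subdivided an odd number of times in $\Gamma^*$. Choose one of its segments, say in direction $i$, and let $z$ be the label of the link at the middle of that segment. Thus $z_i\equiv4\pmod 8$, and the other coordinates of $z$ are multiples of $8$. Choose $j\ne i$ and replace $z$ by the two labels $z-e_i+e_j$ and $z+e_j$. Under $\iota$, consecutive terms of
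$$z-e_i,\qquad z-e_i+e_j,\qquad z+e_j,\qquad z+e_i$$
are at squared distance $2$, and no other label of this segment is at that distance from a new label. Every label of another segment, old or new, differs from the two new labels by at least $2$ in some coordinate. So the replacement subdivides the link once and has no other effect.

After these corrections we have a graph $H$ in which every edge of $G'$ is subdivided an even, positive number of times. It is subcubic and triangle-free, it has $n=O(L^D)$ edges, and $\vc(H)-\vc(G)$ is known. Adding the same integer of size $O(L)$ to all coordinates of the vectors $\iota(z)$ gives a $(T,2)$-realization of $H$ with $T=O(L)$.

\emph{Conclusion.} Apply Lemma \ref{lem:real} with $k+\vc(H)-\vc(G)$ groups and $b=\gamma N=\Omega(L^{D-1})$. (If the number of groups exceeds $n$, the instance is trivial.) Since $b/(nT^2)=\Omega(L^{-3})$, we can take $\eps=\Theta(L^{-3})$. The assumed algorithm then solves GapVC in time $2^{O(\alpha L^{D-1})}N^{O(1)}=2^{O(\alpha N)}N^{O(1)}$, which is impossible for small $\alpha$.
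\end{proof}

The plan of drawing a gap instance of vertex cover in a grid comes from \cite{CKSS}, which builds on de Berg et al.\ \cite{BBKMZ}. Grid layouts are also used for exact $k$-means in \cite{BBFMX}. In our instances the value of goal (\ref{eq:goal2}) is at most $n/T$ in the first case of Lemma \ref{lem:real}, and the gap is $b/(25T)$. Accuracy $\Theta(1/L)$ for that goal thus already solves GapVC, and we recover the bound $2^{\Omega(\eps^{-(d-2)})}$ of \cite{CKSS} for goal (\ref{eq:goal2}). The further factor $L^{-2}$ for goal (\ref{eq:goal1}) might look like a weakness of the reduction. Section \ref{sec:alg} shows that it is unavoidable.

When the number of classes may grow, a code takes the place of the grid.

\begin{theorem}\label{thm:lowmany}
Assume ETH. There is $\alpha>0$ such that, for every sufficiently small fixed $\eps>0$, no algorithm computes a $(1+\eps)$-approximation for PMWGP in time $2^{O(d^{\alpha/\eps})}n^{O(1)}$. This holds even for $0/1$ vectors of a common $\ell_1$ norm $O(1/\eps)$, and even if the constants in the running time depend on $\eps$.
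\end{theorem}
\begin{proof}
Let $(G,k)$ be an instance of GapVC and let $t=\lceil\gamma/(600\eps)\rceil-1\ge1$. Take the least prime $p\ge\max\{4t,N^{1/(t+1)}\}$. Assign to the vertices $v$ distinct polynomials $f_v$ of degree at most $t$ over $\mathbb F_p$. Greedily choose colors $\chi(v)\in\{1,\dots,10\}$ so that vertices at distance $1$ or $2$ get different colors. Let
$$S_v=\{(\chi(v),i,f_v(i)):0\le i<4t\}.$$
These sets have size $4t$ and lie in a universe of $d=40tp$ elements, which will be the classes. Two of the sets have at most $t$ common elements, and none if their colors differ.

Map the edge $uv$ to the indicator vector of $S_u\cup S_v$. Two edges $uv$ and $uw$ are at squared distance $8t$, because $\chi(v)\ne\chi(w)$. For two disjoint edges, each end of the first has the color of at most one end of the second. Their inner product is therefore at most $2t$, and their squared distance is at least $12t$. We have obtained an $(8t,8t)$-realization of $G$.

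Since $n\le3N/2$ and $\eps<\gamma/(600t)$, Lemma \ref{lem:real} applies with $b=\gamma N$. For $\alpha=\gamma/1200$ we have $d^{\alpha/\eps}\le d^{(t+1)/2}=O(\sqrt N)$, so the assumed algorithm would contradict ETH.
\end{proof}

\section{Matching algorithms for Gini minimization}\label{sec:alg}

The algorithm for R2 follows from Maurey's sampling argument \cite{pisier}, because the variance of a sample is exactly the Gini impurity.

\begin{theorem}\label{thm:upmany}
A $(1+\eps)$-approximation for PMWGP can be computed in time $2^{O(d^{\lceil1/\eps\rceil})}\,n$.
\end{theorem}
\begin{proof}
Let $t=\lceil1/\eps\rceil$ and let $\Delta_t$ be the set of points of $\Delta$ whose coordinates are multiples of $1/t$. Then $|\Delta_t|\le d^t$. For each centroid $c$ of an optimal partition, let $\hat c\in\Delta_t$ be the average of $t$ independent unit vectors, each equal to $e_i$ with probability $c_i$. We have $\E\|\hat c-c\|^2=g(c)/t$. By Lemma \ref{lem:id}, replacing every $c$ by $\hat c$ adds at most $\OPT/t$ to the cost in expectation. So it suffices to try all subsets of $\Delta_t$ with at most $k$ elements.
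\end{proof}

The rest of the paper proves that Theorem \ref{thm:lowfixed} is tight.

\begin{theorem}\label{thm:upfixed}
For every fixed $d\ge3$, a $(1+\eps)$-approximation for PMWGP, with $0<\eps\le 1$, can be computed in time $2^{O(\eps^{-(d-2)/3})}\,n$.
\end{theorem}

We cut the simplex recursively and guess the centers that serve points across each cut. The key fact is that, in dimension $D=d-1$, a guess of $O(m^{D-1})$ bits keeps the loss within an $O(m^{-3})$ fraction of the impurity. Random dissections with portals go back, for clustering, to Arora, Raghavan and Rao \cite{ARR}. Varying the density of the portals in order to remove a logarithm from the exponent is in the spirit of \cite{KNW}.

From now on hidden constants depend only on $d$, and $\eps$ is smaller than a suitable constant. It suffices to reach the ratio $1+O(\eps)$. If $k\ge|\Delta_{\lceil1/\eps\rceil}|$, the previous proof shows that we can use all of $\Delta_{\lceil1/\eps\rceil}$ as centers. So we assume $k=O(\eps^{-D})$. We also assume that $k\ge2$ and that $X$ has more than $k$ distinct points, since the other cases are trivial.

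We describe points of the hyperplane $\sum_ix_i=1$ by their first $D$ coordinates. Boxes, side lengths and grids refer to these coordinates. Distances are still measured in $\R^d$, so a box with longest side $s$ has diameter at most $ds$. The \emph{corners} of $\Delta$ are the unit vectors. If $\rho(x)$ is the distance from $x\in\Delta$ to its nearest corner, then
\begin{equation}\label{eq:g}
\rho(x)\le\sqrt2\,(1-\max_ix_i)\le2g(x)\qquad\text{and}\qquad g(x)\ge x_i(1-x_i)\ \text{ for all } i .
\end{equation}

Fix an optimal partition and let $C$ be its set of centroids. Let $W_c$ be the weight of the group of $c$, let $c(x)$ be the centroid of the group of $x$, and let $r_x=\|x-c(x)\|$. By optimality, $c(x)$ is a nearest center to $x$. There are $k$ distinct centroids, as otherwise a spare center could be placed at a point with $r_x>0$. Define
$$\lambda=\min\{W_c\|c-c'\|^2: c,c'\in C,\ c\ne c'\}>0 .$$
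The next lemma says that if $\lambda$ is small then little weight is far from its center, and if $\lambda$ is large then there are few centers. Comparing the price of closing a center with the gain from opening one is a familiar exchange argument. Bai et al.\ \cite{BBFMX} recently used it to obtain separators for exact $k$-means.

\begin{lemma}\label{lem:exchange}
Let $B$ be a box with longest side $s$, let $C'\subseteq C\cap B$, and let $M=s\sum_{c\in C'}W_cg(c)$.
\begin{itemize}
\item[(a)] For $0<R\le ds$, the points $x\in B$ with $r_x>R$ have total weight $O(\lambda s^DR^{-D-2})$.
\item[(b)] $|C'|=O\big(1+(M/\lambda)^{D/(D+2)}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Cover $B$ by $O((s/R)^D)$ sets of diameter at most $R/2$. Suppose that the points with $r_x>R$ in one of these sets have weight $w$. We can close a center at a price of at most $\lambda$ and reopen it at one of these points, which saves at least $3wR^2/4$. By optimality, $w\le4\lambda/(3R^2)$.

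(b) If $M=0$, all centers of $C'$ are corners. Otherwise let $h=|C'|$ and $\eta=\lambda hs/(2M)$. Call $c\in C'$ \emph{light} if $W_cg(c)\le2M/(hs)$. At least $h/2$ centers are light. If $c$ is light and $c'$ is any other center, then
$$\|c-c'\|^2\ge\lambda/W_c\ge\eta\, g(c).$$
We count the light centers in three ranges.

First, suppose that two light centers with the same nearest corner satisfy $g(c')\le g(c)\le\eta/17$. Then $g(c)>0$, and (\ref{eq:g}) gives $\eta g(c)\le\|c-c'\|^2\le16g(c)^2$, a contradiction. So at most $d$ light centers have $g(c)\le\eta/17$.

Second, for each $\sigma\in\{s,s/2,s/4,\dots\}$ with $\sigma\ge\eta/17$, the light centers with $\sigma/2<g(c)\le\sigma$ lie within $2\sigma$ of a corner and are at least $\sqrt{\eta\sigma/2}$ apart. There are $O((\sigma/\eta)^{D/2})$ of them, and these bounds form a geometric series.

Third, the light centers with $g(c)>s$ lie in $B$ and are at least $\sqrt{\eta s}$ apart. There are $O(1+(s/\eta)^{D/2})$ of them.

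Altogether $h=O(1+(s/\eta)^{D/2})=O(1+(M/(\lambda h))^{D/2})$, which gives (b).
\end{proof}

We now define the guesses. Let $B\subseteq[0,1]^D$ be a box with longest side $s>\eps$. Put
$$m=\lceil s^{1/4}\eps^{-1/3}\rceil,\qquad\delta=s/m,\qquad J=\lceil\log_2(dm)\rceil .$$
Since $m\ge\eps^{-1/12}$, we may assume that $m$ is large, and in particular that $(J+1)^3\le m$. For $0\le j\le J$ and a sufficiently large constant $\kappa$, put
$$R_j=2^j\delta,\qquad \tau_j=\frac1{\lceil4^j/\delta\rceil},\qquad N_j=\left\lfloor\frac{\kappa\, m^{D-1}}{(j+1)^3}\right\rfloor .$$
Fix a longest side of $B$, say the interval from $u$ to $u+s$ in coordinate $i$. A \emph{cut} is a closed cross-section $F$ of $B$ given by $x_i=u+\ell\delta$, for an integer $\ell\in[m/3,2m/3]$. It divides $B$ into two boxes, and points on $F$ go to the lower one. The cut coordinate lies in $[s/3,1-s/3]$, so (\ref{eq:g}) gives
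\begin{equation}\label{eq:safe}
g(c)\ge s/6\quad\text{for every $c\in\Delta$ within distance $s/12$ of a cut.}
\end{equation}

A \emph{separator} for $F$ is a set $K=K_0\cup\dots\cup K_J$, where $K_j$ consists of at most $N_j$ points of the grid $\tau_j\Z^D$, all within distance $(9+d)R_j$ of $F$. The number of eligible grid points for $K_j$ is $O((s/\tau_j)^{D-1}R_j/\tau_j)\le N_j2^{O(j+1)}$, so there are $2^{O((j+1)N_j)}$ choices of $K_j$. As $\sum_j(j+1)^{-2}$ converges,
\begin{equation}\label{eq:count}
\text{each cut has } 2^{O(m^{D-1})}\text{ separators.}
\end{equation}

\begin{lemma}\label{lem:sep}
Let $B\subseteq[0,1]^D$ be a box with longest side $s>\eps$, and let $C'$ and $M$ be as in Lemma \ref{lem:exchange}. Let $X'\subseteq X\cap B$ satisfy $c(x)\in C'$ for all $x\in X'$. Then there are a cut $F$, a set $S\subseteq C'$ and a separator $K$ for $F$, with $|K|\le|S|$, such that
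$$\sum_{x\in Y}w_x\dist(x,K)^2\le\sum_{x\in Y}w_xr_x^2+O(M/m^3),$$
where $Y$ is the set of $x\in X'$ such that $c(x)\in S$ or $F$ separates $x$ from $c(x)$.
\end{lemma}
\begin{proof}
If $M=0$, every center of $C'$ is a corner and every $x\in X'$ coincides with $c(x)$, so we can take $S=K=\emptyset$. Otherwise let
$$q=m(\lambda/M)^{1/(D+2)},\qquad 
j_0=\begin{cases}-1&\text{if } q\le1,\\ \min\{J,\lceil\frac32\log_2q\rceil\}&\text{if } q>1.\end{cases}$$
The \emph{level} of $x\in X'$ is the least $j\ge0$ with $r_x\le R_j$. It is at most $J$. For $j_0<j\le J$, let $\omega_j$ be the weight of the points of level $j$ that some cut separates from their centers. We claim that
\begin{equation}\label{eq:tail}
\omega_j=O\big(2^{-4j/3}M/s^2\big).
\end{equation}
For $j=0$, the centers of these points are within $\delta$ of a cut, so (\ref{eq:safe}) gives $\omega_0\le6M/s^2$. For $j\ge1$, Lemma \ref{lem:exchange}(a) with $R=R_{j-1}$ gives $\omega_j=O((q/2^j)^{D+2}M/s^2)$. The claim follows because $q\le2^{2j/3}$ and $D\ge2$.

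Choose $F$ uniformly among the $\Theta(m)$ cuts. A given point is within distance $9R_j$ of $F$ with probability $O(2^j/m)$. Call $x\in X'$ \emph{separated} if $F$ separates it from $c(x)$.

\emph{Low levels.} If $j_0\ge0$, let $S_{j_0}$ be the set of all centers of $C'$ within distance $R_{j_0}$ of $F$. It contains $c(x)$ for every separated $x$ of level at most $j_0$. Lemma \ref{lem:exchange}(b) says that $|C'|=O(1+(m/q)^D)$. Since $2^{j_0}\le2q^{3/2}$ and $D\ge2$,
$$\E|S_{j_0}|=O\big(1+m^{D-1}q^{-D}2^{j_0}\big)=O\big(1+m^{D-1}2^{-j_0/3}\big).$$
If $\kappa$ is large enough, then $|S_{j_0}|\le N_{j_0}$ with probability at least $2/3$.

\emph{High levels.} For $j_0<j\le J$ put $\delta_j=(j+1)^3\delta$, and note that $\delta_j\le\min\{s,8R_j\}$. Choose $O((s/\delta_j)^{D-1})$ \emph{portals} on $F$ so that every point of $F$ is within $\delta_j$ of a portal. For large $\kappa$ there are at most $N_j$ portals. For each portal, fix a nearest center in $C'$.

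Let $x$ be a separated point of level $j$, and let $c=c(x)$. The segment from $x$ to $c$ meets $F$ at a point $z=(1-t)x+tc$. Take a portal $z'$ within $\delta_j$ of $z$, and let $c'(x)$ be the center fixed for $z'$. Let $S_j$ be the set of the centers $c'(x)$ obtained at level $j$. Then $|S_j|\le N_j$, and these centers lie within $9R_j$ of $F$, because $\|z'-c'(x)\|\le\|z'-c\|\le R_j+\delta_j$.

We have $\|x-c'(x)\|\le\|x-z'\|+\|z'-c\|$, and we bound the right side in two ways. It is at most $r_x+2\delta_j$, so
\begin{equation}\label{eq:first}
\|x-c'(x)\|^2\le r_x^2+8\cdot2^j\delta_j^2 .
\end{equation}
Also, $(1-t)\|x-z'\|^2+t\|z'-c\|^2=t(1-t)r_x^2+\|z-z'\|^2$. For $0<t<1$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:second}
\|x-c'(x)\|^2\le\frac{\|x-z'\|^2}{t}+\frac{\|z'-c\|^2}{1-t}\le r_x^2+\delta_j^2\left(\frac1t+\frac1{1-t}\right).
\end{equation}
As $F$ ranges over the cuts that separate $x$ from $c$, the values of $t$ are at least $\delta/r_x\ge2^{-j}$ apart. In particular there are at most $2^j+1$ such cuts. Use (\ref{eq:first}) for the first and the last of them and (\ref{eq:second}) for the others. Summing the two harmonic series yields
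\begin{equation}\label{eq:sum}
\sum_{F\text{ separating }x\text{ from }c}\big(\|x-c'(x)\|^2-r_x^2\big)=O\big((j+1)2^j\delta_j^2\big).
\end{equation}

\emph{Rounding.} Let $S$ be the union of the sets $S_j$. For $c\in S$, take the largest $j$ with $c\in S_j$. Round each of the $D$ coordinates of $c$ at random to an adjacent multiple of $\tau_j$, preserving its expectation, and call the result $\hat c$. Let $K=\{\hat c:c\in S\}$. Since $\|\hat c-c\|\le d\tau_j$, the set $K$ is a separator provided that $j_0=-1$ or $|S_{j_0}|\le N_{j_0}$.

Both $0$ and $1$ are multiples of $\tau_j$, so the variance of coordinate $i$ is at most $\tau_j\min\{\tau_j,c_i,1-c_i\}$. Let $v_c$ be the expectation of $\|\hat c-c\|^2$ given $F$. By (\ref{eq:g}),
\begin{equation}\label{eq:var}
v_c=O\big(\tau_j\min\{\tau_j,g(c)\}\big)\quad\text{for every $j$ with } c\in S_j .
\end{equation}

Serve $x\in Y$ from the rounding of $c(x)$ if $c(x)\in S$. Otherwise $x$ is separated and has level above $j_0$, and we serve it from the rounding of $c'(x)$. The rounding is unbiased, so given $F$ the expected cost exceeds $\sum_{x\in Y}w_xr_x^2$ by at most $\Phi_1+\Phi_2$, where
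$$\Phi_1=\sum_{c\in S}W_cv_c,\qquad
\Phi_2=\sum_{\substack{x\text{ separated,}\\ \text{of level}>j_0}}w_x\big(\|x-c'(x)\|^2-r_x^2+v_{c'(x)}\big).$$
Both quantities are non-negative.

To bound $\Phi_1$, fix $c\in C'$. It belongs to $S_j$ with probability $O(2^j/m)$. If $c\in S_j$ and $9R_j\le s/12$, then (\ref{eq:safe}) and (\ref{eq:var}) give $v_c=O(g(c)\tau_j^2/s)=O(16^{-j}g(c)s/m^2)$. There are only $O(1)$ other values of $j$. They satisfy $2^j=\Omega(m)$, so for them (\ref{eq:var}) gives $v_c=O(g(c)\tau_j)=O(g(c)s/m^3)$. Hence
$$\E\,\Phi_1=O\Big(1+\sum_j8^{-j}\Big)\cdot\frac s{m^3}\sum_{c\in C'}W_cg(c)=O(M/m^3).$$

To bound $\Phi_2$, note that $v_{c'(x)}=O(\delta_j^2)$ for $x$ of level $j$, so adding this term does not change the estimate (\ref{eq:sum}). Each cut has probability $O(1/m)$, and $\delta_j^2=(j+1)^6s^2/m^2$. With (\ref{eq:tail}) we get
$$\E\,\Phi_2=O\bigg(\sum_{j>j_0}\omega_j\frac{(j+1)^72^js^2}{m^3}\bigg)=O\bigg(\frac M{m^3}\sum_{j\ge0}(j+1)^72^{-j/3}\bigg)=O(M/m^3).$$

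By Markov's inequality, there is a cut for which $\Phi_1+\Phi_2=O(M/m^3)$ and, if $j_0\ge0$, also $|S_{j_0}|\le N_{j_0}$. Fix this cut, and then fix a rounding whose cost is at most its expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upfixed}]
The procedure $\textsc{Solve}(B,Q,\ell)$ receives a box $B$, a set $Q$ of open centers and a budget $\ell$. It returns at most $\ell$ further centers, together with an upper bound on the cost of serving $X\cap B$ from these centers and $Q$. We call $\textsc{Solve}([0,1]^D,\emptyset,k)$ and group the points by their nearest center. If $s$ is the longest side of $B$, the procedure is as follows.
\begin{enumerate}
\item If $s\le\eps$, let $z_B$ be a corner of $\Delta$ within distance $s$ of $B$ if there is one, and the midpoint of $B$ otherwise. Open $z_B$ if $\ell\ge1$. Return the cost of serving $X\cap B$ from the open centers, which is infinite if there are points but no centers.
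\item Otherwise, consider every cut $F$, every separator $K$ for $F$ with $|K|\le\ell$, and every pair of non-negative integers with $\ell_1+\ell_2=\ell-|K|$. Call $\textsc{Solve}(B_1,Q\cup K,\ell_1)$ and $\textsc{Solve}(B_2,Q\cup K,\ell_2)$ on the two boxes that $F$ defines.
\item Keep a choice for which the sum of the two costs is least. Return this sum, with $K$ and the centers opened by the two calls.
\end{enumerate}

\emph{Running time.} Every cut lies in the middle third of a longest side. So a box at depth $i$ has longest side at most $s_i=(2/3)^{\lfloor i/D\rfloor}$. In step 2 we have $k=O(\eps^{-D})\le m^{O(1)}$ and $m\le2s_i^{1/4}\eps^{-1/3}$. By (\ref{eq:count}), a call at depth $i$ makes $2^{O(s_i^{(D-1)/4}\eps^{-(D-1)/3})}$ recursive calls. The series $\sum_is_i^{(D-1)/4}$ converges, so there are $2^{O(\eps^{-(D-1)/3})}$ calls in all. Step 1 takes time $O(nk)$, and the stated bound follows.

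\emph{Approximation.} We exhibit one good sequence of choices. To each box $B$ we attach sets $C_B\subseteq C\cap B$ and $X_B\subseteq X\cap B$ such that $c(x)\in C_B$ for all $x\in X_B$ and the budget of $B$ is at least $|C_B|$. At the root these sets are $C$ and $X$.

In step 2, apply Lemma \ref{lem:sep} to $C_B$ and $X_B$, choose the resulting $F$ and $K$, and serve $Y$ from $K$. Divide $C_B\setminus S$ and $X_B\setminus Y$ between the two smaller boxes. The definition of $Y$ and the inequality $|K|\le|S|$ allow us to maintain both conditions. As $m^3\ge s^{3/4}/\eps$, the loss at $B$ is
$$O\bigg(\eps\, s^{1/4}\sum_{c\in C_B}W_cg(c)\bigg).$$
The boxes at a given depth are disjoint, and $\sum_{c\in C}W_cg(c)=\OPT$. So the losses add up to $O(\eps\,\OPT\sum_is_i^{1/4})=O(\eps\,\OPT)$.

Every point $x$ not yet served belongs to $X_B$ for a box $B$ handled in step 1. Then $C_B\neq\emptyset$, so $z_B$ is opened. If $z_B$ was chosen as a corner, then $\|x-z_B\|\le(d+1)s$, and since $\eps$ is small, $z_B$ is the corner nearest to $x$. Otherwise $\|x-z_B\|\le ds$ and $\rho(x)\ge s$. In both cases $\|x-z_B\|^2=O(s\rho(x))$, which is $O(\eps g(x))$ by (\ref{eq:g}). These points therefore cost $O(\eps I_0)$ in total.

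Thus the procedure returns at most $k$ centers of cost at most $Cost(C)+O(\eps\,\OPT)$. By Lemma \ref{lem:id}, the resulting partition has impurity at most $(1+O(\eps))\OPT$.
\end{proof}

\end{document}
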